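\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\GF}[1]{\mathbb{F}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\defeq}{\triangleq}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\mH}{\matr{H}}
\newcommand{\setB}{\set{B}}
\newcommand{\setI}{\set{I}}
\newcommand{\setS}{\set{S}}
\newcommand{\sys}{\mathfrak{B}}
\newcommand{\cone}{\set{K}}
\newcommand{\wA}{w^{\mathrm{AWGNC}}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
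\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{PreDefinition}[lemma]{Definition}
\newenvironment{definition}{\begin{PreDefinition}}%
  {\hfill$\square$\end{PreDefinition}}
\newtheorem{PreRemark}[lemma]{Remark}
\newenvironment{remark}{\begin{PreRemark}\upshape}%
  {\hfill$\square$\end{PreRemark}}
\newtheorem{PreExample}[lemma]{Example}
\newenvironment{example}{\begin{PreExample}\upshape}%
  {\hfill$\square$\end{PreExample}}

\begin{document}

\title{LDPC Codes with Linear Minimum AWGNC Pseudo-Weight:
       Constructions and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  On the additive white Gaussian noise channel (AWGNC), the high-SNR behavior
  of linear-programming decoding is governed by the minimum pseudo-weight. For
  regular low-density parity-check matrices whose column weight is smaller than
  their row weight, this quantity is known to be sublinear in the block length
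  $n$. For every $R<1$ we construct, in polynomial time, parity-check matrices
  with bounded row and column weights, rate at least $R$, and minimum AWGNC
  pseudo-weight linear in $n$. These matrices have small rank over the binary
  field and almost full rank over the reals. Absdet-pseudo-codewords show that
  almost full real rank is necessary when the weights are bounded. One
  probabilistic variant of the construction needs only $(1+\eps)n$ rows.
  Another one has rate at least $1-\eps$ and a minimum pseudo-weight within a
  factor $O(\log^2(1/\eps))$ of the Hamming bound on the minimum distance. For
  the max-fractional weight, in contrast, we show that linear growth is
  impossible at any fixed positive rate.
\end{abstract}

\begin{IEEEkeywords}
  Absdet-pseudo-codeword, expander graph, finite geometry, fundamental cone,
  linear-programming decoding, low-density parity-check code, pseudo-weight.
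\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

In~\cite{SV09}, Smarandache and Vontobel took the determinants from which
MacKay and Davey~\cite{MD01} had built codewords and evaluated them over the
integers. The absolute values of these determinants form pseudo-codewords, and
so do the absolute values of the entries of any real null vector of a
parity-check matrix. Two different ranks therefore matter for
linear-programming (LP) decoding~\cite{FWK05}. A rank deficiency over $\GF{2}$
gives the code its rate, whereas a rank deficiency over $\R$ produces
pseudo-codewords.

The harm done by a pseudo-codeword is measured by its pseudo-weight. For the
binary symmetric channel, low-density parity-check (LDPC) codes from expander
graphs have a minimum pseudo-weight that is linear in the block length
$n$~\cite{FMSSW07}. For the additive white Gaussian noise channel (AWGNC), the
known results point the other way. Koetter and Vontobel~\cite{KV03,VK05} proved
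that every $(d_v,d_c)$-regular matrix with $3\leq d_v<d_c$ has minimum AWGNC
pseudo-weight $O(n^{\beta})$ for some $\beta=\beta(d_v,d_c)<1$. Hence the block
error probability of the LP decoder cannot decay exponentially at any
signal-to-noise ratio (SNR), unless its input is modified by, for example,
clipping~\cite{FKV05}. For random linear codes, no choice of parity-check
matrix lifts the minimum pseudo-weight to the minimum distance~\cite{ZSF12}.
On the positive side there are lower bounds in terms of the
girth~\cite{KS07}, and the codes from projective planes have minimum
pseudo-weight of order $\sqrt{n}$~\cite{VSKTV05}. To our knowledge, no family
of parity-check matrices, sparse or not, was known to combine a rate bounded
away from zero with a linear minimum AWGNC pseudo-weight.

Does such a family exist? We show that it does, at every rate below one and
with bounded row and column weights (Theorem~\ref{thm:main}). The idea is to
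separate the two ranks: we use more than $n$ checks, almost all of which are
redundant over $\GF{2}$. We also examine how far this result can be pushed.
\begin{itemize}
\item If the weights are bounded, absdet-pseudo-codewords force the real rank,
  and so the number of rows, to be at least $(1-o(1))n$
  (Theorem~\ref{thm:absdet}). Conversely, there are regular examples of rate at
  least $1-\eps$ with $d_v\leq(1+\eps)d_c$ (Theorem~\ref{thm:regular}).
\item There are matrices of bounded weights and rate at least $1-\eps$ with
  minimum AWGNC pseudo-weight $\Omega(\eps n/\log^3(1/\eps))$
  (Theorem~\ref{thm:tradeoff}). At this rate even the minimum distance is
  $O(\eps n/\log(1/\eps))$.
\item The $\ell_2$-norm in the definition of the pseudo-weight can be replaced
  by the $\ell_p$-norm for any finite $p\geq2$ (Theorem~\ref{thm:main}), but
  not by the $\ell_\infty$-norm (Theorem~\ref{thm:maxfrac}).
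\end{itemize}
Theorem~\ref{thm:main} gives a polynomial-time construction, whereas
Theorems~\ref{thm:regular} and~\ref{thm:tradeoff} are existence results.

Several ingredients are borrowed. We compose local codes along an expander as
in~\cite{Tanner81,SS96}, and the local codes are Euclidean-geometry
codes~\cite{KLF01}. Our two $\ell_1$-estimates for expanders
(Lemmas~\ref{lem:max} and~\ref{lem:top}) follow arguments of Berinde et
al.~\cite{BGIKS08}, and the use of one expander per scale in
Theorem~\ref{thm:tradeoff} follows Guruswami, Lee, and Razborov~\cite{GLR10}.
The closest earlier work that we know is by Guruswami, Manohar, and
Mosheiff~\cite{GMM21}. They used expansion to show that real null vectors of
sparse random matrices of large enough degree are well spread in $\ell_p$ for
$p<2$, and they showed that this fails at $p=2$. The step taken here is to
reach $p\geq2$, on the whole fundamental cone, by means of checks that cost
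almost no binary rank.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:construction}
defines the matrices and proves the main theorem, and
Section~\ref{sec:examples} gives some examples. Section~\ref{sec:properties}
treats the real rank, the number of rows, and the case $p=\infty$.
Section~\ref{sec:rate} is about high rates, and Section~\ref{sec:conclusions}
lists some open questions.

\section{Notation and Basic Definitions}
\label{sec:notation}

Let $\mH=(h_{j,i})$ be a binary matrix with $n$ columns, indexed by the set
$\setI$, and let $\setI_j\defeq\{i\in\setI \mid h_{j,i}=1\}$. We identify row
$j$ with the \emph{check} $\setI_j$. The ranks of $\mH$ over $\GF{2}$ and over
$\R$ are written $\rk_2(\mH)$ and $\rk_{\R}(\mH)$. By the \emph{rate} of $\mH$
we mean the true rate $1-\rk_2(\mH)/n$ of its code. The \emph{weights} of $\mH$
are its row and column weights, and $\mH$ is $(d_v,d_c)$-regular if all columns
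have weight $d_v$ and all rows have weight $d_c$. For $\setS\subseteq\setI$,
the symbols $\mH_{\setS}$ and $\vomega_{\setS}$ denote restrictions to the
indices in $\setS$.

\begin{definition}
  The fundamental cone $\cone(\mH)$ consists of the vectors
  $\vomega\in\R_{\geq0}^n$ with
  \begin{align}
    \omega_i\leq\sum_{i'\in\setI_j\setminus i}\omega_{i'}
    \quad\text{(for all $j$ and all $i\in\setI_j$)}\;.
    \label{eq:cone}
  \end{align}
  Its elements are called pseudo-codewords.
\end{definition}

\begin{definition}
  For $\vomega\neq\vect{0}$ and $1<p<\infty$ we put
  \begin{align*}
    w^{(p)}(\vomega)\defeq
      \left(\frac{\norm{\vomega}_1}{\norm{\vomega}_p}\right)^{\frac{p}{p-1}},
    \qquad
    w^{(\infty)}(\vomega)\defeq
      \frac{\norm{\vomega}_1}{\norm{\vomega}_\infty}\;.
  \end{align*}
  Then $\wA\defeq w^{(2)}$ is the AWGNC pseudo-weight and $w^{(\infty)}$ is the
  max-fractional weight~\cite{VK05,FWK05}. We write $w^{(p)}(\mH)$ for the
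  minimum of $w^{(p)}$ over the non-zero vectors of $\cone(\mH)$.
\end{definition}

For a zero-one vector all these quantities equal the Hamming weight, so
$w^{(p)}(\mH)$ is at most the minimum distance. By H\"older's inequality
$w^{(p)}$ is non-increasing in $p$, and
$\norm{\vomega}_\infty\leq\norm{\vomega}_p$ gives
$w^{(\infty)}\geq(w^{(p)})^{1-1/p}$.

\begin{remark}
  \label{rem:monotone}
  Appending rows to $\mH$ can only shrink the fundamental cone. Deleting
  columns restricts it to the vectors that vanish at the deleted indices.
  Neither operation decreases $w^{(p)}(\mH)$, and the second one increases
  neither the rank nor the weights.
\end{remark}

We need two facts from~\cite{SV09}. First, if $\mH\vnu^\tr=\vect{0}^\tr$ over
$\R$, then $(|\nu_i|)_{i\in\setI}\in\cone(\mH)$. Second, let $\mH$ have $m<n$
rows and let $|\setS|=m+1$. The \emph{det-vector} based on $\setS$ has the
entries $\pm\det(\mH_{\setS\setminus i})$, $i\in\setS$, with alternating signs,
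and is zero outside $\setS$. It is a real null vector of $\mH$, and the
absolute values of its entries form the \emph{absdet-pseudo-codeword} based on
$\setS$.

\section{Construction of Parity-Check Matrices \\
         with Linear Pseudo-Weight}
\label{sec:construction}

The construction has a global part, which is an expanding family of small sets,
and a local part, which places a finite geometry on each of these sets.

\begin{definition}
  A $(c,b,\alpha,g)$-block system is a list $\sys$ of non-empty subsets of
  $\setI$, called blocks, with the following properties. Every index lies in at
  most $c$ blocks, every block has at most $b$ elements, and every
  $\setS\subseteq\setI$ with $|\setS|\leq\alpha n$ meets at least
  $(c-g)|\setS|$ blocks.
\end{definition}

\begin{definition}
  \label{def:matrix}
  Let $D\geq2$, $q=2^s$, and $1\leq r\leq(q^D-1)/(q-1)$. Fix $r$ distinct
  directions of lines in $\GF{q}^D$, and let $\sys$ be a
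  $(c,q^D,\alpha,g)$-block system. Identify each block $\setB$, in an arbitrary
  way, with a subset of its own copy of $\GF{q}^D$. The matrix
  $\mH(\sys,D,q,r)$ has the check $\setB\cap\ell$ for every block $\setB$ and
  every affine line $\ell$ that has one of the $r$ directions and meets
  $\setB$.
\end{definition}

The rows of this matrix have weight at most $q$, and its columns have weight at
most $cr$. We first bound its binary rank. The bound is known, and we include
the argument, in the form used by Guo, Kopparty, and Sudan~\cite{GKS13}, for
completeness.

\begin{lemma}
  \label{lem:rank}
  Let $h\defeq\lceil\log_2D\rceil$ and
  $\rho_D(s)\defeq(1-2^{-Dh})^{\lfloor s/h\rfloor}$. Then
  \begin{align*}
    \rk_2\big(\mH(\sys,D,q,r)\big)\leq|\sys|\cdot q^D\cdot\rho_D(s)\;.
  \end{align*}
  In particular, for $D=2$ each block contributes at most $3^s$.
\end{lemma}

\begin{IEEEproof}
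  It is enough to show that the line-point incidence matrix of $\GF{q}^D$ has
  rank at most $q^D\rho_D(s)$ over $\GF{q}$. The monomials
  $x_1^{e_1}\cdots x_D^{e_D}$ with $0\leq e_l<q$ form a basis of the functions
  $\GF{q}^D\to\GF{q}$. Write the exponents with $s$ binary digits, and fix
  $\lfloor s/h\rfloor$ disjoint windows of $h$ consecutive digit positions.
  Call a monomial good if there is a window in which all $D$ exponents have
  only zeros. The fraction of monomials that are not good is $\rho_D(s)$. So it
  suffices to show that a good monomial sums to zero over every line
  $\{\vect{u}+\tau\vect{v}\mid\tau\in\GF{q}\}$.

  In characteristic two, the powers of $\tau$ that occur in
  $\prod_l(u_l+\tau v_l)^{e_l}$ have the form $\tau^f$ with $f=\sum_lf_l$,
  where the non-zero digits of $f_l$ are among those of $e_l$. Moreover,
  $\sum_\tau\tau^f=0$ unless $f$ is a positive multiple of $q-1$. Let $f>0$.
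  Multiplication by $2$ modulo $q-1$ rotates the $s$ digits cyclically. Rotate
  the zero window to the top, and let $f_l'$ be the rotated numbers. Then
  \begin{align*}
    0<\sum_lf_l'\leq D(2^{s-h}-1)\leq q-D<q-1\;.
  \end{align*}
  Since $\sum_lf'_l$ is congruent modulo $q-1$ to $f$ times a power of two, $f$
  is not a multiple of $q-1$.
\end{IEEEproof}

Expansion will be used through the following weighted form.

\begin{lemma}
  \label{lem:max}
  Let $\sys$ be a $(c,b,\alpha,g)$-block system, and let
  $\vect{y}\in\R_{\geq0}^n$ have at most $\alpha n$ non-zero entries. Then
  \begin{align*}
    \sum_{\setB\in\sys}\max_{i\in\setB}y_i\geq(c-g)\norm{\vect{y}}_1\;.
  \end{align*}
\end{lemma}

\begin{IEEEproof}
  For $\tau>0$, the blocks whose maximum exceeds $\tau$ are those that meet
  $\setS_\tau\defeq\{i\mid y_i>\tau\}$. There are at least $(c-g)|\setS_\tau|$
  of them. Now integrate over $\tau$.
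\end{IEEEproof}

The next lemma is the central estimate. The geometry prevents any index from
dominating a block in the $\ell_p$-sense. Expansion, on the other hand, forces
such domination if the large entries of a vector are few.

\begin{lemma}
  \label{lem:flat}
  Let $\mH=\mH(\sys,D,q,r)$ be as in Definition~\ref{def:matrix} with $g<c$,
  let $1<p<\infty$, and put
  \begin{align*}
    a\defeq\frac{r}{(q-1)^{p-1}}\;,\qquad
    \lambda\defeq\frac{c}{(1+a)(c-g)}\;.
  \end{align*}
  If $\lambda<1$, then every $\vomega\in\cone(\mH)$ satisfies
  \begin{align}
    \norm{\vomega}_p^p\leq\frac{n}{1-\lambda}
      \left(\frac{\norm{\vomega}_1}{\alpha n}\right)^p.
    \label{eq:flat}
  \end{align}
  Consequently,
  $w^{(p)}(\mH)\geq\big((1-\lambda)\alpha^p\big)^{1/(p-1)}\cdot n$.
\end{lemma}

\begin{IEEEproof}
  Let $\vomega\neq\vect{0}$ and $x_i\defeq\omega_i^p$. Fix a block $\setB$ and
  an index $i\in\setB$. Each of the $r$ chosen lines $\ell$ through $i$
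  contains at most $q-1$ other elements of $\setB$. So~\eqref{eq:cone} and
  H\"older's inequality give
  \begin{align*}
    x_i\leq(q-1)^{p-1}\sum_{i'\in(\setB\cap\ell)\setminus i}x_{i'}\;.
  \end{align*}
  These lines have only the point $i$ in common. Summing over them, we get
  $ax_i\leq\sum_{i'\in\setB\setminus i}x_{i'}$, and therefore
  \begin{align}
    (1+a)\max_{i\in\setB}x_i\leq\sum_{i\in\setB}x_i\;.
    \label{eq:local}
  \end{align}

  Let $\theta\defeq\norm{\vomega}_1/(\alpha n)$ and
  $y_i\defeq\max\{x_i-\theta^p,0\}$. Fewer than $\alpha n$ entries of $\vomega$
  exceed $\theta$, so Lemma~\ref{lem:max} applies to $\vect{y}$. Using
  $y_i\leq x_i\leq y_i+\theta^p$ and~\eqref{eq:local}, we obtain
  \begin{align*}
    (1+a)(c-g)\norm{\vect{y}}_1
      &\leq\sum_{\setB\in\sys}(1+a)\max_{i\in\setB}x_i\\
      &\leq c\,\norm{\vect{x}}_1\;.
  \end{align*}
  That is, $\norm{\vect{y}}_1\leq\lambda\norm{\vect{x}}_1$. Together with
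  $\norm{\vect{x}}_1\leq\norm{\vect{y}}_1+n\theta^p$, this
  yields~\eqref{eq:flat}.
\end{IEEEproof}

It remains to supply block systems. The first part of the following lemma is
the usual union bound, and the second part rests on the lossless expanders of
Capalbo, Reingold, Vadhan, and Wigderson~\cite{CRVW02}.

\begin{lemma}
  \label{lem:systems}
  (a) Let $b$ divide $n$, and let $g>1$ and $0<\alpha\leq1$ satisfy
  \begin{align}
    \frac{\eu}{\alpha}\left(\frac{\eu\,c\,b\,\alpha}{g}\right)^{g}
      \leq\frac13\;.
    \label{eq:union}
  \end{align}
  Then there are $c$ partitions of $\setI$ into sets of size $b$ whose $cn/b$
  parts form a $(c,b,\alpha,g)$-block system. For fixed $c$, $b$, and $g>1$,
  condition~\eqref{eq:union} holds for all small enough $\alpha$.

  (b) There is an absolute constant $C$ with the following property. For every
  $b=2^t$, $t\geq1$, there are $c\leq C(t+1)^C$ and $\alpha>0$ such that, for
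  every large enough power of two $n$, a $(c,b,\alpha,c/4)$-block system with
  at most $2cn/b$ blocks can be computed in time polynomial in $n$.
\end{lemma}

\begin{IEEEproof}
  (a) Choose the partitions independently and uniformly. Fix a set $\setS$ of
  size $k\leq\alpha n$, and reveal the positions of its elements in the $c$
  partitions one at a time. Given the past, each of these $ck$ steps lands in
  an already occupied block with probability at most $kb/n$. If $\setS$ meets
  fewer than $(c-g)k$ blocks, then this happens at least
  $k'\defeq\lceil gk\rceil$ times. The probability of that event is at most
  \begin{align*}
    \binom{ck}{k'}\left(\frac{kb}{n}\right)^{k'}
      \leq\left(\frac{\eu\,c\,b\,k}{g\,n}\right)^{gk},
  \end{align*}
  where we used that the last base is less than one by~\eqref{eq:union}. There
  are at most $(\eu n/k)^k$ sets of size $k$. Since $g>1$, the expression
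  $(\eu n/k)(\eu cbk/(gn))^g$ increases with $k$, and so it is at most $1/3$.
  The total failure probability is at most $\sum_{k\geq1}3^{-k}<1$.

  (b) The main construction of~\cite{CRVW02} gives, for every fixed $t$,
  numbers $c\leq C(t+1)^C$ and $\alpha>0$ and polynomial-time computable
  bipartite graphs as follows. There are $n$ left vertices, each of degree $c$,
  there are $n/2^t$ right vertices, and every set $\setS$ of at most $\alpha n$
  left vertices has at least $3c|\setS|/4$ neighbors. Split the neighborhood of
  each right vertex into as few sets of size at most $b$ as possible. This
  gives at most $n/b+cn/b$ blocks, and $\setS$ meets at least as many blocks as
  it has neighbors.
\end{IEEEproof}

\begin{theorem}
  \label{thm:main}
  For every $0<\eps<1$ and every $2\leq p<\infty$ there are $\delta>0$ and
  $\Delta$ such that, for all large enough $n$, one can compute in time
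  polynomial in $n$ a parity-check matrix $\mH$ with $n$ columns, weights at
  most $\Delta$, rate at least $1-\eps$, and
  \begin{align*}
    \wA(\mH)\geq w^{(p)}(\mH)\geq\delta n\;.
  \end{align*}
\end{theorem}

\begin{IEEEproof}
  We may assume that $n$ is a power of two. Otherwise we use the next power of
  two with $\eps/2$ in place of $\eps$ and delete columns, see
  Remark~\ref{rem:monotone}.

  Let $D\defeq\lceil p\rceil$ and $q=2^s$. Take $\sys$ from
  Lemma~\ref{lem:systems}(b) with $b=q^D$, and let $\mH=\mH(\sys,D,q,r)$ use
  all directions. Then $r\geq q^{D-1}$, so $a\geq1$ and $\lambda\leq2/3$ in
  Lemma~\ref{lem:flat}. By Lemma~\ref{lem:rank},
  \begin{align*}
    \rk_2(\mH)/n\leq2c\,\rho_D(s)\leq2C(sD+1)^C\rho_D(s)\;.
  \end{align*}
  Since $\rho_D(s)$ decays exponentially in $s$, we can fix $s$ so that the
  right-hand side is at most $\eps$. Now $q$, $r$, $c$, and $\alpha$ do not
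  depend on $n$, and Lemma~\ref{lem:flat} completes the proof.
\end{IEEEproof}

If only existence is wanted, then~\cite{CRVW02} is not needed:
Lemma~\ref{lem:systems}(a) with $c=8$ and $g=2$ serves equally well.

\section{Examples}
\label{sec:examples}

We give one instance with small degrees and two ways of transforming the
matrices of Theorem~\ref{thm:main}.

\begin{example}
  \label{ex:16:8}
  Let $D=2$, $q=8$, and $c=2$, and let $n$ be a multiple of $64$. Take the two
  partitions from Lemma~\ref{lem:systems}(a) with $g=31/30$, and use $r=8$ of
  the nine directions. The matrix is $(16,8)$-regular and has $2n$ rows. By
  Lemma~\ref{lem:rank} its binary rank is at most $27\cdot2n/64$, so its rate
  is at least $5/32$. For $p=2$ we have $a=8/7$ and $\lambda=28/29$, and so the
  minimum AWGNC pseudo-weight is linear in $n$. (The constant provided by the
  proof is very small.) With only $r=3$ directions the same blocks give a
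  $(6,8)$-regular matrix, whose minimum AWGNC pseudo-weight is sublinear
  by~\cite{KV03,VK05}.
\end{example}

\begin{example}
  Append the matrix of Theorem~\ref{thm:main} to an arbitrary parity-check
  matrix with $n$ columns. By Remark~\ref{rem:monotone} the result has minimum
  AWGNC pseudo-weight at least $\delta n$. The rate drops by at most $\eps$,
  the minimum distance does not drop, and bounded weights stay bounded. Thus
  every long LDPC code has an LDPC subcode of almost the same rate with linear
  minimum AWGNC pseudo-weight.
\end{example}

\begin{example}
  Weights at most $3$ suffice for a positive rate and a linear minimum AWGNC
  pseudo-weight. Start with the matrix $\mH$ of Theorem~\ref{thm:main}. Give
  every bit one copy for each of its checks, and join the copies by a path of
  weight-$2$ checks. Then replace every check of weight above $3$ by a chain of
  weight-$3$ checks, with the partial sums as new bits. The dimension is
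  unchanged and the length is at most $2\Delta n$.

  Let $\vomega'$ be a pseudo-codeword of the new matrix. The copies of bit $i$
  share a value $\omega_i$. By~\eqref{eq:cone}, the entry at a partial sum is
  at most the sum of the $\omega_i$ to its left in the chain, and also at most
  the sum of those to its right. It follows that $\vomega\in\cone(\mH)$ and
  $\norm{\vomega'}_2^2\leq(\Delta+\Delta^3)\norm{\vomega}_2^2$. Since
  $\norm{\vomega'}_1\geq\norm{\vomega}_1$, the new matrix has minimum AWGNC
  pseudo-weight at least $\delta n/(\Delta+\Delta^3)$.
\end{example}

\section{Properties of Parity-Check Matrices \\
         with Linear Pseudo-Weight}
\label{sec:properties}

The matrices above have many redundant rows. Our first aim in this section is
to show that they must. The proof uses L\"uck's observation~\cite{Lueck94} that
a sparse integer matrix has few small non-zero singular values. Projecting a
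sparse vector onto the null space is also how~\cite{GMM21} treats random
matrices.

\begin{theorem}
  \label{thm:absdet}
  For every $\Delta\geq2$ there is a constant $C_\Delta$ with the following
  property. Let $\mH\neq\matr{0}$ have $n\geq16$ columns and weights at most
  $\Delta$, and suppose that $d\defeq n-\rk_{\R}(\mH)\geq1$. Let $\mH'$ consist
  of $n-d$ rows of $\mH$ that are independent over $\R$. Then some non-zero
  absdet-pseudo-codeword $\vomega$ of $\mH'$ lies in $\cone(\mH)$ and satisfies
  \begin{align*}
    \wA(\vomega)\leq C_\Delta\left(\frac nd\right)^2\frac{n}{\ln\ln n}\;.
  \end{align*}
  In particular, a family of matrices with bounded weights and linear minimum
  AWGNC pseudo-weight has real rank $(1-o(1))n$.
\end{theorem}

\begin{IEEEproof}
  Let $\set{N}$ be the real null space of $\mH$, which is also that of $\mH'$.
  The maximum of $\norm{\vnu}_2$ over the polytope
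  $\{\vnu\in\set{N}\mid\norm{\vnu}_1\leq1\}$ is attained at a vertex $\vnu$.
  Every vector of $\set{N}$ that is supported within the support of $\vnu$ is a
  multiple of $\vnu$. Otherwise there would be such a vector $\vxi\neq\vect{0}$
  with $\sum_i\operatorname{sgn}(\nu_i)\xi_i=0$, and $\vnu\pm\tau\vxi$ would
  lie in the polytope for small $\tau$. We can therefore enlarge the support of
  $\vnu$, raising the rank with each added column, to a set $\setS$ of size
  $n-d+1$ for which $\mH'_{\setS}$ has full row rank. The det-vector of $\mH'$
  based on $\setS$ is then a non-zero multiple of $\vnu$. The corresponding
  absdet-pseudo-codeword $\vomega$ lies in $\cone(\mH)$, and $\wA(\vomega)$ is
  the minimum of $\norm{\vxi}_1^2/\norm{\vxi}_2^2$ over the non-zero
  $\vxi\in\set{N}$.

  To bound this minimum we may assume that $n$ is large in terms of $\Delta$.
  Let $\matr{P}$ be the orthogonal projection onto $\set{N}$, and put
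  \begin{align*}
    k\defeq\left\lfloor\frac{\ln n}{4\ln\Delta}\right\rfloor,\qquad
    \matr{Q}\defeq\big(\matr{I}-\Delta^{-2}\mH^\tr\mH\big)^k\;.
  \end{align*}
  The non-zero eigenvalues $\mu$ of $\mH^\tr\mH$ lie in $(0,\Delta^2]$. Their
  product is, up to sign, a coefficient of the characteristic polynomial, and
  so it is at least $1$. Hence $\sum_\mu\ln(\Delta^2/\mu)\leq2n\ln\Delta$, and
  at most $4n\ln\Delta/\ln k$ of them satisfy $\mu\leq\Delta^2/\sqrt k$. For
  the Frobenius norm this gives
  \begin{align*}
    \norm{\matr{Q}-\matr{P}}_{\mathrm F}^2
      =\sum_\mu\Big(1-\frac{\mu}{\Delta^2}\Big)^{2k}
      \leq\frac{4n\ln\Delta}{\ln k}+n\,\eu^{-2\sqrt k}\;,
  \end{align*}
  which is $O_\Delta(n/\ln\ln n)$. Each column of $\matr{Q}$ has at most
  $\Delta^{2k}$ non-zero entries and $\ell_2$-norm at most $1$, and thus
  $\ell_1$-norm at most $\Delta^k\leq n^{1/4}$. So the columns
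  $\vect{p}_i\in\set{N}$ of $\matr{P}$ satisfy
  \begin{align*}
    \sum_i\norm{\vect{p}_i}_1
      &\leq n^{5/4}+n\norm{\matr{Q}-\matr{P}}_{\mathrm F}\;,\\
    \sum_i\norm{\vect{p}_i}_2
      &\geq\sum_i\norm{\vect{p}_i}_2^2=d\;.
  \end{align*}
  For some non-zero column, the ratio
  $\norm{\vect{p}_i}_1/\norm{\vect{p}_i}_2$ is at most the quotient of these
  two bounds. Squaring gives the claim.
\end{IEEEproof}

Thus $(1-\eps)n$ rows never suffice when the weights are bounded. The next
theorem shows that $(1+\eps)n$ rows do, even at rates close to one. It also
shows that the hypothesis $d_v<d_c$ in the bound of Koetter and Vontobel cannot
be weakened to $d_v\leq(1+\eps)d_c$ together with a lower bound on the rate.

\begin{theorem}
  \label{thm:regular}
  For every $0<\eps<1$ there are $\delta>0$ and integers
  $d_c<d_v\leq(1+\eps)d_c$ such that, for every multiple $n$ of $d_c^2$, there
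  is a $(d_v,d_c)$-regular matrix $\mH$ with $n$ columns, rate at least
  $1-\eps$, and $\wA(\mH)\geq\delta n$.
\end{theorem}

\begin{IEEEproof}
  Choose $c$ so that $c-1$ is a power of two with $c-1\geq1/\eps$. Then choose
  $q=2^s\geq c-1$ with $c\,(3/4)^s\leq\eps$. Let $r\defeq q/(c-1)$,
  $d_c\defeq q$, and $d_v\defeq cr=q+r$. For $p=2$ we have $a=r/(q-1)$ and
  \begin{align*}
    c-\frac{c}{1+a}=\frac{cr}{q-1+r}=\frac{d_v}{d_v-1}>1\;.
  \end{align*}
  Fix $g$ with $1<g<d_v/(d_v-1)$, so that $g<c$ and $\lambda<1$. Take $\sys$
  from Lemma~\ref{lem:systems}(a) with $b=q^2$. The matrix $\mH(\sys,2,q,r)$ is
  $(d_v,d_c)$-regular, its binary rank is at most $c\,(3/4)^sn\leq\eps n$ by
  Lemma~\ref{lem:rank}, and Lemma~\ref{lem:flat} applies.
\end{IEEEproof}

Since $w^{(\infty)}\geq(w^{(p)})^{1-1/p}$, Theorem~\ref{thm:main} gives LDPC
matrices of any rate below one with max-fractional weight $\Omega(n^{1-\eta})$,
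for any fixed $\eta>0$. Linear growth, however, is impossible even without
sparsity. We show that it would make the code locally correctable, and then use
the sampling argument of Katz and Trevisan~\cite{KT00}.

\begin{theorem}
  \label{thm:maxfrac}
  For every $0<R\leq1$ there is a constant $C_R$ such that every parity-check
  matrix $\mH$ with $n\geq2$ columns and rate at least $R$ satisfies
  $w^{(\infty)}(\mH)\leq C_R\,n/\ln n$.
\end{theorem}

\begin{IEEEproof}
  Let $K\defeq n/w^{(\infty)}(\mH)\geq1$. Say that a set
  $\set{A}\subseteq\setI$ determines $i$ if $x_i=\sum_{i'\in\set{A}}x_{i'}$ for
  every codeword $\vect{x}$. Fix $\set{Z}\subseteq\setI$ with
  $|\set{Z}|<n/(2K)$. Let $f_i$ be the least size of a set that avoids
  $\set{Z}$ and determines $i$, with $f_i=\infty$ if there is none. Taking
  symmetric differences shows that $(f_i)_i$ satisfies~\eqref{eq:cone}. Hence
  $\omega_i\defeq\min\{f_i,2K\}$ defines a pseudo-codeword. Since
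  $\omega_i\leq1$ for $i\notin\set{Z}$, we have $\norm{\vomega}_1<2n$, and so
  $\norm{\vomega}_\infty\leq K\norm{\vomega}_1/n<2K$. Thus every $i$ is
  determined by a set of size less than $2K$ that avoids $\set{Z}$.

  Fix $i$ and apply this repeatedly, with $\set{Z}$ the union of the sets found
  so far. We obtain at least $n/(4K^2)$ pairwise disjoint (possibly empty) sets
  of size less than $2K$, each of which determines $i$. Let $\set{T}$ contain
  every index independently with probability $R/2$. The probability that no
  subset of $\set{T}$ determines $i$ is at most
  \begin{align*}
    \pi\defeq\exp\big(-(R/2)^{2K}n/(4K^2)\big)\;.
  \end{align*}
  A codeword is specified by its entries on $\set{T}$ and at the indices that
  no subset of $\set{T}$ determines. Taking expectations gives
  $Rn\leq Rn/2+\pi n$. Therefore $n\leq4K^2(2/R)^{2K}\ln(2/R)$, which implies
  $K\geq(\ln n)/C_R$ for a suitable $C_R$.
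\end{IEEEproof}

\section{Pseudo-Weights at High Rates}
\label{sec:rate}

By the Hamming bound, long codes of rate at least $1-\eps$ have minimum
distance $O(\eps n/\log(1/\eps))$. We now show that the minimum AWGNC
pseudo-weight can come close to this value. The geometric checks will control
only the very largest entries of a pseudo-codeword. The remaining
$O(\log(1/\eps))$ scales are handled by ordinary expander checks, through the
following version for fundamental cones of a null-space estimate
from~\cite{BGIKS08}.

\begin{lemma}
  \label{lem:top}
  Suppose that the blocks of a $(c,b,\alpha,g)$-block system are checks of
  $\mH$, and let $t$ be a positive integer with $2t\leq\alpha n$. Then, for
  every $\vomega\in\cone(\mH)$, the sum of the $t$ largest entries of $\vomega$
  is at most $(4g/c)\norm{\vomega}_1$.
\end{lemma}

\begin{IEEEproof}
  Sort the indices by decreasing $\omega_i$, and cut the list into sets
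  $\setS_0,\setS_1,\ldots$ of size $t$, the last one possibly smaller. Let
  $\sys_0$ be the list of blocks that meet $\setS_0$, and let $k_i$ be the
  number of these blocks that contain $i$. For $l\geq1$, the set
  $\setS_0\cup\setS_l$ meets at most
  $c|\setS_0\cup\setS_l|-\sum_{i\in\setS_l}k_i$ blocks. Hence
  $\sum_{i\in\setS_l}k_i\leq2gt$. Also,
  $\omega_i\leq\norm{\vomega_{\setS_{l-1}}}_1/t$ for $i\in\setS_l$. By
  Lemma~\ref{lem:max} and~\eqref{eq:cone},
  \begin{align*}
    2(c-g)\norm{\vomega_{\setS_0}}_1
      &\leq\sum_{\setB\in\sys_0}2\max_{i\in\setB}\omega_i
       \leq\sum_{i\in\setI}k_i\omega_i\\
      &\leq c\norm{\vomega_{\setS_0}}_1+2g\norm{\vomega}_1\;.
  \end{align*}
  Thus $c\norm{\vomega_{\setS_0}}_1\leq
  2g\norm{\vomega_{\setS_0}}_1+2g\norm{\vomega}_1\leq4g\norm{\vomega}_1$.
\end{IEEEproof}

\begin{theorem}
  \label{thm:tradeoff}
  There is an absolute constant $C$ such that, for every $0<\eps\leq1/2$ and
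  all large enough $n$, there is a parity-check matrix $\mH$ with $n$ columns,
  weights at most $\eps^{-C}$, rate at least $1-\eps$, and
  \begin{align*}
    \wA(\mH)\geq\frac{\eps\,n}{C\log_2^3(1/\eps)}\;.
  \end{align*}
\end{theorem}

\begin{IEEEproof}
  Let $L\defeq\log_2(1/\eps)$. All implied constants below are absolute. As in
  the proof of Theorem~\ref{thm:main}, we may assume that $n$ is a large power
  of two. We define two groups of rows, and we consider a pseudo-codeword of
  the whole matrix, scaled so that $\norm{\vomega}_1=n$.

  For the first group, choose $s=O(L)$ with $8\rho_3(s)\leq\eps/2$, and let
  $q=2^s$. Apply Lemma~\ref{lem:systems}(a) with $c=8$, $b=q^3$, $g=2$, and
  $\alpha=1/(48\eu^3b^2)$, and take the rows of $\mH(\sys,3,q,r)$ with all
  directions. Their binary rank is at most $\eps n/2$. For $p=3$ we have
  $a\geq1$ and $\lambda\leq2/3$. So~\eqref{eq:flat} gives
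  $\norm{\vomega}_3\leq Kn^{1/3}$ with $K\defeq3^{1/3}/\alpha=2^{O(L)}$. Put
  $U\defeq\lceil6\log_2K\rceil=O(L)$ and $t_u\defeq2^{-u}n$. By H\"older's
  inequality, the squares of the $t_U$ largest entries of $\vomega$ sum to at
  most
  \begin{align}
    t_U^{1/3}\norm{\vomega}_3^2\leq2^{-U/3}K^2n\leq n\;.
    \label{eq:head}
  \end{align}

  For the second group, let $G\defeq U+3$, and let $M$ be the power of two with
  $2U/\eps\leq M<4U/\eps$. For $u=1,\ldots,U$ put
  \begin{align*}
    \alpha_u\defeq2^{1-u}\;,\qquad X_u\defeq\frac{G}{\eu^2M\alpha_u}\;.
  \end{align*}
  If $X_u\geq1$, let $c_u$ be the largest power of two with $c_u^2\leq X_u$.
  For the parameters $(c_u,Mc_u,\alpha_u,G)$, the left-hand side
  of~\eqref{eq:union} is at most $\eu\,2^{U-1}\eu^{-G}<1/3$. We add the $n/M$
  blocks of the resulting block system as checks. If $X_u<1$, we add nothing.
  The second group has at most $Un/M\leq\eps n/2$ rows, so the rate is at least
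  $1-\eps$. All weights are $2^{O(L)}$.

  Let $\eta_un$ be the sum of the $t_u$ largest entries of $\vomega$. Then
  \begin{align*}
    \eta_u^2\leq64G^2/X_u=128\,\eu^2GM\,2^{-u}\;.
  \end{align*}
  For $X_u\geq1$ this follows from Lemma~\ref{lem:top} and $c_u^2>X_u/4$, and
  for $X_u<1$ it follows from $\eta_u\leq1$. The $t_u$ entries in positions
  $t_u+1,\ldots,t_{u-1}$ of the decreasing order are each at most
  $\eta_un/t_u$. So their squares sum to at most
  $2^u\eta_u^2n\leq128\,\eu^2GMn$. Adding these bounds to~\eqref{eq:head}, we
  find
  \begin{align*}
    \norm{\vomega}_2^2\leq(1+128\,\eu^2UGM)\,n=O(L^3n/\eps)\;.
  \end{align*}
  Since $\wA(\vomega)=n^2/\norm{\vomega}_2^2$, the theorem follows.
\end{IEEEproof}

We finish with the consequence for decoding. Let the bits $0$ and $1$ be sent
as $+1$ and $-1$, let $\vect{z}$ be the additive noise, and let the LP decoder
use the received vector $\vect{y}$, without clipping, as its cost vector. By
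symmetry we may assume that the all-zero codeword was sent. It is the unique
optimum exactly when $\sum_iy_i\omega_i>0$ for all non-zero
$\vomega\in\cone(\mH)$~\cite{FWK05,VK05}. By the Cauchy--Schwarz inequality
this holds whenever $\norm{\vect{z}}_2^2<\wA(\mH)$. So, for the matrices of
Theorem~\ref{thm:main}, the LP decoder corrects \emph{every} real noise vector
of energy less than $\delta n$. For Gaussian noise we can say more.

\begin{corollary}
  \label{cor:awgnc}
  For every $\gamma>0$ and every small enough $\eps>0$ there is $\kappa>0$ with
  the following property. On an AWGNC whose noise variance satisfies
  $\sigma^{-2}\geq(2+\gamma)\ln(1/\eps)$, LP decoding with the matrices of
  Theorem~\ref{thm:tradeoff} has block error probability at most
  $\eu^{-\kappa n}$.
\end{corollary}

\begin{IEEEproof}
  Let $\delta\defeq\eps/(C\log_2^3(1/\eps))$, and fix $0<\eta<1$ with
  $(1-\eta)^2(2+\gamma)>2$. Put $v_i\defeq\max\{\eta-y_i,0\}$. Then
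  \begin{align*}
    \sum_iy_i\omega_i\geq
      \eta\norm{\vomega}_1-\norm{\vect{v}}_2\norm{\vomega}_2\;,
  \end{align*}
  and so decoding succeeds if $\norm{\vect{v}}_2<\eta\sqrt{\delta n}$. For
  small enough $\eps$ we have $\sigma\leq1$ and
  \begin{align*}
    \operatorname{E}[v_i^2]
      \leq\sigma^2\eu^{-(1-\eta)^2/(2\sigma^2)}
      \leq\eps^{(1-\eta)^2(2+\gamma)/2}
      \leq\eta^2\delta/4\;.
  \end{align*}
  Hence $\operatorname{E}\norm{\vect{v}}_2\leq\eta\sqrt{\delta n}/2$. Since
  $\norm{\vect{v}}_2$ is a $1$-Lipschitz function of $\vect{z}$, Gaussian
  concentration bounds the error probability by
  $\exp(-\eta^2\delta n/(8\sigma^2))\leq\exp(-\eta^2\delta n/8)$.
\end{IEEEproof}

\begin{remark}
  The capacity of the binary-input AWGNC is at most $1-2Q(1/\sigma)$, where $Q$
  is the Gaussian tail function. Reliable transmission at rate $1-\eps$
  therefore requires $\sigma^{-2}\geq(2-o(1))\ln(1/\eps)$ as $\eps\to0$. So
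  Corollary~\ref{cor:awgnc} gives exponentially small error probability at an
  SNR whose gap to the Shannon limit, measured in dB, tends to zero as the rate
  tends to one.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have shown that bounded weights, any rate below one, and a linear minimum
AWGNC pseudo-weight are compatible. Under bounded weights the obstruction is
the real null space of the parity-check matrix, and finite geometries of even
order remove it at almost no cost in rate. Several questions remain. We do not
know whether the factor $\log^2(1/\eps)$ between Theorem~\ref{thm:tradeoff} and
the Hamming bound can be removed, or what happens for regular matrices with
$d_v=d_c$. Our constants are far too small for practical block lengths, and it
would be useful to find out how much redundant geometric checks help at such
lengths, under both LP and message-passing iterative decoding.

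\end{document}
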